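\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\adv}{\mathrm{adv}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Complete Certification under Heterogeneous Perturbations\\ via Codebook Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid Neyman--Pearson certificate of Delattre et al.\ bounds a smoothed score under joint token and $\ell_2$ attacks using one number, the clean score. It is optimal given that number, but it can lie far below the true worst case. We show that the true worst case itself can be certified to any additive accuracy, for every black-box base classifier, with a number of queries that does not depend on the image dimension. The smoothed classifier is unchanged. Only the certification samples differ: they are correlated through shared Gaussian codebooks. We also prove a lower bound for all adaptive procedures. In high dimension it matches our upper bound up to polynomial factors, for every text kernel. For uniform token replacement on long texts, the logarithm of the optimal query count is $\epsilon^2/(2\sigma^2)+d\kappa$ to leading order, where $d$ is the token budget and $\kappa$ the per-token relative entropy. These results concern the number of model evaluations; our post-processing takes exponential time.
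\end{abstract}

\section{Introduction}

Randomized smoothing (RS) averages a classifier over input noise and bounds how far an attack can move the average \cite{cohen}. Delattre et al.\ \cite{delattre} carried this method to inputs with a discrete and a continuous part, such as the text and image read by a safety filter. Their main theorem solves the joint Neyman--Pearson (NP) problem. Given the clean score $p_A$, it returns the lowest attacked score of \emph{any} base classifier having that clean score.

A user needs the lowest attacked score of the \emph{deployed} classifier, and the two can be far apart. A smoothed score can stay near $1/2$ on the whole input space while its NP bound is near $0$. The authors of \cite{delattre} list this pessimism as a limitation, and suggest that removing it may require structural knowledge such as Lipschitz constants. For images alone the gap can be closed in principle, but the known constructions use all derivatives of the smoothed score \cite{mohapatra}, or a number of noise distributions exponential in the dimension \cite{ettedgui}.

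We close the gap with no assumption on the classifier and with a query count free of the image dimension. We write most of the Gaussian noise as a sum of $K$ random codewords, each taken from a list of $n$. The image then behaves like $K$ extra tokens, and an $\ell_2$ attack behaves like a reweighting of each list. We prove that the worst reweighting has almost the same value as the worst real attack. This paper contributes the following.

\begin{itemize}
\item \textbf{A complete, dimension-free certificate.} Theorem~\ref{thm:main}(i) gives a sound bound within any prescribed distance of the true worst-case score, for every text kernel and every base classifier.

\item \textbf{A matching query lower bound.} Theorem~\ref{thm:main}(ii) shows that in high dimension our query count is optimal up to polynomial factors, even if one only wants to certify a constant classifier. Section~\ref{sec:kernels} evaluates the bounds for standard kernels.

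\item \textbf{A separation from independent sampling.} Proposition~\ref{prop:iid} shows that procedures using independent noise directions in $\R^D$ need $\Omega(\sqrt D)$ queries to close the gap, whatever statistics they compute.
\end{itemize}

\section{Related Works}

\textbf{Certificates from Clean Probabilities.}
NP certificates are known for Gaussian noise \cite{cohen}, discrete noise \cite{lee,chen} and their product \cite{delattre}. Lyu et al.\ \cite{lyu} treat adaptive compositions through $f$-differential privacy. Saxena et al.\ \cite{saxena} compose general heterogeneous mechanisms through hockey-stick divergences. These bounds depend on the classifier only through its clean class probabilities, so in our setting they cannot exceed the bound of \cite{delattre}. A hockey-stick divergence also appears in our theorem, where it determines the number of queries.

\textbf{Certificates from Additional Information.}
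Mohapatra et al.\ \cite{mohapatra} use gradient norms, with estimators whose sample size grows with the dimension. They also observe that the full Taylor series determines the smoothed score. Li et al.\ \cite{li} add a second noise distribution. Closest to our goal, Ettedgui et al.\ \cite{ettedgui} approximate the true worst case for continuous inputs to arbitrary precision. For general classifiers their proof uses exponentially many distributions in the dimension. We know of no earlier dimension-free guarantee of this kind, even without a text component.

\textbf{Dimension Reduction and Testing.}
Dimension-free methods in Gaussian space exist for other tasks, including preserving correlations of polynomials \cite{ghazi} and testing low-dimensional structure with correlated queries \cite{de}. Our reduction is similar in spirit to estimating a dense constraint satisfaction problem from a random sub-instance \cite{alon}. Proposition~\ref{prop:iid} adapts to certification the known difficulty of testing halfspaces from random samples \cite{balcan}.

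\textbf{Codebooks and Importance Sampling.}
Sums of Gaussian codewords come from sparse superposition codes \cite{joseph}. Flamich et al.\ \cite{flamich} use such a decomposition to simulate one given target distribution. That importance sampling for one target needs about $e^{\KL}$ samples is due to Chatterjee and Diaconis \cite{chatterjee}. We must handle all shifts in a $D$-dimensional ball at once, and show that optimizing over the codebooks creates no spurious attack. For this we combine Lindeberg's replacement method with the change-of-measure argument of PAC-Bayesian analysis \cite{catoni}.

\section{From One Probability to Many Queries: What the NP Bound Misses}
\label{sec:setup}

\textbf{Hybrid Smoothing.}
We follow the setting of \cite{delattre}. The input is $x=(x_1,x_2)\in\mathcal X_1\times\R^D$ with $\mathcal X_1$ countable. The base classifier is any measurable $f:\mathcal X_1\times\R^D\to[0,1]$. Its smoothed score is $g(x)=\E f(Z_1,x_2+\sigma\xi)$, where $Z_1\sim p_1(\cdot\mid x_1)$ and $\xi\sim\cN(0,I_D)$ are independent.

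Fix a text budget $d$ and an image budget $\epsilon>0$. Let $\cA=\{a:D_1(x_1,a)\le d\}$ be the set of admissible texts, and put $P_a=p_1(\cdot\mid a)$. We assume that $\cA$ is finite, as it is for a finite vocabulary and bounded length. The target is
\begin{equation}\label{eq:padv}
p_{\adv}=\min_{a\in\cA}\ \min_{\|u\|_2\le\epsilon}\ \E_{Z_1\sim P_a,\,\xi}\,f(Z_1,x_2+u+\sigma\xi).
\end{equation}
The decision $g>\tau$ survives every admissible attack exactly when $p_{\adv}>\tau$. Definition \eqref{eq:padv} and our main theorem apply to any finite family of laws $(P_a)_{a\in\cA}$. Throughout,
\[
\rho=\epsilon/\sigma,\qquad R=\sqrt{1+\rho^2},
\]
and $\phi,\Phi$ are the standard normal density and distribution function.

\textbf{Black-Box Procedures.}
A procedure knows $x$, the kernels and the budgets. It evaluates $f$ at no more than $N$ points, possibly chosen randomly and adaptively, and outputs $\hat p$. It is \emph{$\alpha$-sound} if $\Prob(\hat p>p_{\adv})\le\alpha$ for every binary $f$. It has \emph{gap $\Delta$ at level $\alpha$} if, for every binary $f$,
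\[
\Prob\big(p_{\adv}-\Delta\le\hat p\le p_{\adv}\big)\ge1-\alpha .
\]
We call a method \emph{complete} if its gap can be made arbitrarily small.

\textbf{Limits of the NP Bound.}
The main theorem of \cite{delattre} evaluates the infimum $p_{\mathrm{NP}}$ of \eqref{eq:padv} over all classifiers with $g(x)=p_A$. For a given $f$ this yields $p_{\mathrm{NP}}\le p_{\adv}$. Halfspaces show that $p_{\mathrm{NP}}\le\Phi(\Phi^{-1}(p_A)-\rho)$, however robust $g$ is. A better estimate of $p_A$ does not remove this loss.

\section{Complete Hybrid Certification}

\textbf{Why Independent Samples Fail.}
One might try to extract more from the usual Monte Carlo samples. Call a procedure \emph{isotropic} if the image part of its $j$th query is $x_2+r_jU_j$, where $U_j$ is a fresh uniform unit vector. The radius $r_j>0$ and the text part are chosen before $U_j$ is drawn, and may depend on the past. This covers the sampling schemes of \cite{cohen,delattre,mohapatra,li}.

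\begin{proposition}[Independent directions need $\sqrt D$ queries]\label{prop:iid}
Let $D\ge2$ and $\eta>0$. For every $\alpha$-sound isotropic procedure with $N$ queries, there is a binary $f$ such that $|g-\frac12|\le\eta$ everywhere and
\[
\Prob\big(\hat p>\Phi(-\rho)\big)\le\alpha+\eta+\tfrac12\sqrt{e^{N^2/(2D)}-1}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:iid}. Note that $\Phi(-\rho)$ is the Gaussian NP bound at $p_A=1/2$. Our procedure avoids this obstruction by correlating its queries.

\subsection{The Codebook Certificate}

For a probability mass function $Q$ on $\mathcal X_1$ and $\Lambda>0$, define
\begin{equation}\label{eq:delta}
\delta_Q(\Lambda)=\max_{a\in\cA}\sum_{z_1}\int_\R\big(P_a(z_1)\phi(t-\rho)-\Lambda Q(z_1)\phi(t)\big)_+\,dt,
\qquad
\delta^\star(\Lambda)=\inf_Q\delta_Q(\Lambda).
\end{equation}
This is the attacked probability mass left uncovered by $\Lambda$ times the sampling law. It is nonincreasing in $\Lambda$ and involves neither $f$ nor $D$.

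Given $\eta\in(0,1]$ and $\alpha\in(0,\frac12]$, set
\begin{equation}\label{eq:param}
\begin{gathered}
K=\Big\lceil\frac{144R^6}{\eta^2}\Big\rceil,\qquad
\theta=\frac R{\sqrt K},\qquad
n=\Big\lceil\theta^{-4}\Big(R^2+2\log|\cA|+\log\frac{4K}\alpha\Big)\Big\rceil,\\
\Pi=\frac{576}{\eta^3}\log\frac{8|\cA|(n!)^K}{\alpha}
=\widetilde O\Big(\frac{R^{14}}{\eta^9}\Big(R^2+\log\frac{|\cA|}\alpha\Big)\Big).
\end{gathered}
\end{equation}
Here $\widetilde O$ hides factors polylogarithmic in its argument. None of these numbers depends on $D$.

\begin{theorem}[Complete hybrid certificate and its optimality]\label{thm:main}
Let $(P_a)_{a\in\cA}$ be any finite family of laws on $\mathcal X_1$, and let $D\ge1$.
\begin{enumerate}
\item[(i)] Fix $Q$, $\Lambda\ge1$ and an integer $N\ge\Lambda\Pi$. The procedure of Section~\ref{sec:impl} makes $N$ nonadaptive queries. For every measurable $f:\mathcal X_1\times\R^D\to[0,1]$, with probability at least $1-\alpha$ its output satisfies
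\[
p_{\adv}-\delta_Q(\Lambda)-\eta\ \le\ \hat p\ \le\ p_{\adv}.
\]
\item[(ii)] Put $\iota_D=\frac12\sqrt{e^{\rho^4/(2D)}-1}$. Run any $\alpha$-sound procedure with $N$ queries on $f\equiv1$, for which $p_{\adv}=1$. Then for every $t>0$,
\[
\Prob\big(\hat p>1-\delta^\star(t)+\iota_D\big)\le\alpha+N/t .
\]
\end{enumerate}
Consequently, for $\alpha\le\frac14$, the infimum $\Delta^\star(N)$ of the gaps attainable with $N$ queries obeys
\begin{equation}\label{eq:sandwich}
\delta^\star(3N)-\iota_D\ \le\ \Delta^\star(N)\ \le\ \delta^\star(N/\Pi)+\eta ,
\end{equation}
where the upper bound requires $N\ge\Pi$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\textbf{Completeness.}
If every $P_a$ is absolutely continuous with respect to $Q$, dominated convergence gives $\delta_Q(\Lambda)\to0$ as $\Lambda\to\infty$. The average of the $P_a$ is always such a $Q$. Once $\delta_Q(\Lambda)\le\eta$, each input with $p_{\adv}>\tau+2\eta$ is certified with probability at least $1-\alpha$.

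\textbf{Relation to the Hybrid NP Certificate.}
Take $Q=p_1(\cdot\mid x_1)$, and assume absolute continuity as in \cite{delattre}. Let $F_a(t)$ and $V_a(t)$ be the clean and attacked probabilities that the joint likelihood ratio at radius $\epsilon$ is at most $t$. Both are computed in closed form in \cite{delattre}, and
\[
\delta_Q(\Lambda)=\max_a\big[1-V_a(\Lambda)-\Lambda\,(1-F_a(\Lambda))\big].
\]
Those formulas therefore give our sample size. Our bound exceeds theirs, with probability at least $1-\alpha$, whenever $p_{\adv}-p_{\mathrm{NP}}>\delta_Q(\Lambda)+\eta$. One may also report the larger of the two bounds, adding their risk levels.

\textbf{The Price of Completeness.}
Part (ii) applies to the Monte Carlo NP procedure in its most favourable case, where every sample returns $1$. By part (i), in high dimension a polynomial factor more queries gives nearly the same accuracy for \emph{every} classifier.

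\subsection{Implementation of the Codebook Certificate}
\label{sec:impl}

Write $[n]=\{1,\dots,n\}$. Split $\R$ into consecutive intervals $I_1,\dots,I_n$ of standard normal mass $1/n$, and let
\[
q_j=\int_{I_j}\phi(t-\theta)\,dt .
\]
For a tuple $\pi=(\pi_1,\dots,\pi_K)$ of permutations of $[n]$, define a law on $[n]^K$ by $q^\pi(y)=\prod_kq_{\pi_k(y_k)}$.

\begin{enumerate}
\item \textbf{Draw the codebooks.} Sample independent $C_{k,i}\sim\cN(0,I_D)$ for $k\in[K]$ and $i\in[n]$. For $y\in[n]^K$ put $C(y)=K^{-1/2}\sum_kC_{k,y_k}$.

\item \textbf{Query the classifier.} For $j\in[N]$, independently draw $Z_1^{(j)}\sim Q$, a uniform $Y^{(j)}\in[n]^K$, and $\xi^{(j)}\sim\cN(0,I_D)$. Record
\[
f_j=f\Big(Z_1^{(j)},\ x_2+\frac\sigma R\big(\rho\,C(Y^{(j)})+\xi^{(j)}\big)\Big).
\]

\item \textbf{Reweight the answers.} With $\bar\Lambda=3\Lambda/\eta$, compute
\[
\widehat M(a,\pi)=\frac1N\sum_{j=1}^Nf_j\,\min\Big\{\frac{P_a(Z_1^{(j)})}{Q(Z_1^{(j)})}\,n^Kq^\pi(Y^{(j)}),\ \bar\Lambda\Big\}.
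\]

\item \textbf{Take the worst case.} Output $\hat p=\min_{a,\pi}\widehat M(a,\pi)-3\eta/8$.
\end{enumerate}

Each image query has the usual marginal law $\cN(x_2,\sigma^2I_D)$. Steps 3 and 4 make no queries and use no vector in $\R^D$. The procedure thus finds the value of the worst attack without constructing the attack.

\section{Application to Standard Text Kernels}
\label{sec:kernels}

Let texts have $L\ge d$ tokens from a finite vocabulary $\cV$, and let $\cA$ be the Hamming ball of radius $d$ around $x_1$. Both corollaries below are proved in Appendix~\ref{app:kernels}.

\subsection{The Optimal Exponent for Uniform Replacement}

The uniform kernel independently replaces each token, with probability $\beta\in(0,1-1/|\cV|)$, by a uniformly chosen different token. Put
\[
\ell=\log\frac{(1-\beta)(|\cV|-1)}\beta,\quad
\kappa=\Big(1-\beta-\frac\beta{|\cV|-1}\Big)\ell,\quad
\mathcal E=\frac{\rho^2}2+d\kappa,\quad
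s=\sqrt{\rho^2+d\ell^2}.
\]

\begin{corollary}\label{cor:exponent}
Let $\eta,\alpha\le\frac14$, and let $N^\star$ be the least number of queries that attains gap $\eta$ at level $\alpha$. Then
\[
\log N^\star\le\mathcal E+s\sqrt{2\log(2/\eta)}+O\Big(\log\frac R\eta+\log\log\frac{|\cA|}\alpha\Big),
\]
with an absolute implied constant. If $D\ge4\rho^4$ and $L\ge d\lceil d/\beta\rceil$, then also
\[
\log N^\star\ge\mathcal E-2s-\log300 .
\]
\end{corollary}

Fix $\beta,\cV,\eta,\alpha$. Under these conditions, $\log N^\star\sim\mathcal E$ as $\mathcal E\to\infty$ with $\log\log L=o(\mathcal E)$. For images alone, $N$ queries certify the true worst case of every classifier up to radius $(1-o(1))\,\sigma\sqrt{2\log N}$. In high dimension the constant $\sqrt2$ cannot be increased.

\subsection{A Vocabulary-Free Bound for Small Thresholds}

Since $\kappa$ grows with $|\cV|$, completeness is unavoidably expensive for large vocabularies. At the small thresholds used for safety filtering in \cite{chen,delattre}, a cheaper target is still useful. Suppose each token is independently overwritten, with probability $c>0$, by a draw from a fixed law. The absorbing kernel has $c=\beta$, and the uniform kernel has $c=\beta|\cV|/(|\cV|-1)$.

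As in randomized ablation \cite{levine}, we consider the event that all attacked tokens are overwritten. For a set $S$ of $d$ positions, let $P_S$ be the clean text law conditioned on overwriting all of $S$. Let $m_d$ be the value of \eqref{eq:padv} for the family $(P_S)$.

\begin{corollary}\label{cor:mask}
Compute $\Pi$ with $\binom Ld$ in place of $|\cA|$. Using $\big\lceil c^{-d}e^{\rho^2/2+\rho\sqrt{2\log(1/\eta)}}\,\Pi\big\rceil$ queries, one obtains $\hat p$ such that, with probability at least $1-\alpha$,
\[
c^d(m_d-2\eta)\le\hat p\le p_{\adv}.
\]
\end{corollary}

For the absorbing kernel, the NP bound is zero unless $p_A>1-\beta^d$ \cite{delattre}. With $\beta=1/4$ and $d=4$, it therefore needs $p_A>0.996$. At $\tau=4.6\times10^{-5}$, Corollary~\ref{cor:mask} certifies whenever $m_4\ge0.012+2\eta$.

\section{Conclusion}

The worst-case score of a hybrid smoothed classifier can be certified to any accuracy from black-box queries, and the number of queries need not depend on the image dimension. In high dimension, that number is determined up to polynomial factors by the profile $\delta^\star$. The pessimism of NP certificates is thus avoidable without any assumption on the model.

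\textbf{Limitations.}
The results are theoretical, and we report no experiments. The factor $\Pi$ is too large for practical use, and at present image sizes it exceeds the dimension that it replaces. We do not claim that its exponents are optimal. Exhaustive search in the last step of the procedure visits $|\cA|(n!)^K$ candidates. Any relaxation that lower-bounds this minimum stays sound, but we do not know an efficient one that stays complete. Finally, the continuous part is restricted to Gaussian noise and $\ell_2$ attacks.

\section*{Impact Statement}

This work clarifies how much robustness can be verified through query access to a multimodal model. Its guarantees concern the smoothed score within the stated budgets. They do not show that the underlying safety judgement is correct.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Below, $\xi$ is a standard Gaussian vector and $\|\cdot\|_F$ is the Frobenius norm. We use four standard facts. The first three can be found in \cite{blm}.

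\begin{itemize}
\item[(G)] \emph{Gaussian concentration.} If $\psi$ is $b$-Lipschitz, then $\E e^{\lambda(\psi(\xi)-\E\psi(\xi))}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. Hence $\Prob(\psi(\xi)-\E\psi(\xi)>bt)\le e^{-t^2/2}$ for $t\ge0$.

\item[(DV)] \emph{Donsker--Varadhan.} For probability measures $\mu,\mu_0$ and bounded measurable $H$, one has $\int H\,d\mu\le\KL(\mu\|\mu_0)+\log\int e^H\,d\mu_0$.

\item[(B)] \emph{Bernstein.} Consider $N$ i.i.d.\ variables in $[0,b]$ with variance at most $b$. For $0<t\le1$, their average is farther than $t$ from its mean with probability at most $2e^{-Nt^2/(3b)}$.

\item[(H)] If $\psi$ is $C^2$ with bounded first and second derivatives, then
\[
\Var\psi(\xi)\le\|\E\nabla\psi(\xi)\|^2+\tfrac12\,\E\|\nabla^2\psi(\xi)\|_F^2 .
\]
Indeed, let $w_k$ be the squared norm of the degree-$k$ Hermite component of $\psi$. Then the three terms are $\sum_{k\ge1}w_k$, $w_1$ and $\frac12\sum_kk(k-1)w_k$.
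\end{itemize}

We begin with two lemmas. The first shows that a reweighted sorted codebook imitates a given shift. The second shows that no reweighting does much more damage than the worst shift.

\begin{lemma}[Rank weights]\label{lem:rank}
Let $0<\theta\le\frac14$. Then $\KL(q\|\mathrm{Unif}[n])\le\theta^2/2$ and $n\|q\|_2^2\le e^{\theta^2}$. Moreover, let $T_{(1)}\le\dots\le T_{(n)}$ be sorted i.i.d.\ standard normals, and let $J\sim q$ be independent of them. The $1$-Wasserstein distance between the law of $T_{(J)}$ and $\cN(\theta,1)$ is at most $2\theta/\sqrt n$.
\end{lemma}

\begin{proof}
The map sending a point to the index of its interval carries $\cN(\theta,1)$ to $q$ and $\cN(0,1)$ to the uniform law. Data processing for $\KL$ and for $\chi^2$ gives the first two claims.

Let $\Psi(p)=\Phi(\Phi^{-1}(p)-\theta)$. It is convex, because $\Psi'(p)=e^{\theta\Phi^{-1}(p)-\theta^2/2}$. Also $\Psi(0)=0$, $\Psi(1)=1$ and $\Prob(J\le j)=\Psi(j/n)$. Fix $t$, put $p=\Phi(t)$, and let $X$ be the fraction of sample points that are at most $t$. Then $\Prob(T_{(J)}\le t)=\E\Psi(X)$, and Jensen's inequality gives $\E\Psi(X)\ge\Psi(p)=\Phi(t-\theta)$.

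For an upper bound, replace $\Psi$ by its chords on $[0,p]$ and $[p,1]$. Since $\E(X-p)_+=\E(p-X)_+\le\frac12\sqrt{p(1-p)/n}$,
\[
\E\Psi(X)-\Psi(p)\le\E(X-p)_+\Big(\frac{1-\Psi(p)}{1-p}-\frac{\Psi(p)}p\Big)\le\frac{p-\Psi(p)}{2\sqrt{np(1-p)}} .
\]
A centred square in the plane has no more Gaussian mass than the centred disc of equal area. Hence $(2p-1)^2\le1-e^{-2t^2/\pi}$, that is, $4p(1-p)\ge e^{-2t^2/\pi}$ (P\'olya's inequality). The Wasserstein distance is the $L^1$ distance between distribution functions, so it is at most
\[
\frac1{\sqrt n}\int_0^\theta\!\!\int_\R e^{t^2/\pi}\phi(t-r)\,dt\,dr
=\frac1{\sqrt n}\int_0^\theta\frac{e^{r^2/(\pi-2)}}{\sqrt{1-2/\pi}}\,dr\le\frac{2\theta}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{lemma}[Replacing one codebook]\label{lem:block}
Let $0<\theta\le\frac14$, $\kappa_0\ge0$, $\alpha'\in(0,1)$ and $n\ge\theta^{-4}(2\kappa_0+\log(1/\alpha'))$. Let $(\psi_\zeta)$ be a jointly measurable family of $C^2$ functions $\R^D\to[0,1]$ satisfying, everywhere,
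\[
\|\nabla\psi_\zeta\|\le\theta/2,\qquad\|\nabla^2\psi_\zeta\|_F\le\theta^2/\sqrt2 .
\]
Fix a law $\mu_0$ for $\zeta$, and write $\psi_\mu=\int\psi_\zeta\,d\mu(\zeta)$. Let $C_1,\dots,C_n$ be i.i.d.\ $\cN(0,I_D)$. With probability at least $1-2\alpha'$, every law $\mu$ with $\KL(\mu\|\mu_0)\le\kappa_0$ and every permutation $\pi$ of $[n]$ satisfy
\[
\sum_iq_{\pi(i)}\psi_\mu(C_i)\ \ge\ \min_{\|v\|\le\theta}\E\psi_\mu(\xi+v)-3\theta^3 .
\]
\end{lemma}

\begin{proof}
Put $X_\zeta=\frac2\theta(\psi_\zeta-\E\psi_\zeta(\xi))$ and $X_\mu=\int X_\zeta\,d\mu$. Each $X_\zeta$ is bounded, centred and $1$-Lipschitz. Let $\lambda=\theta^2$, so that $2\kappa_0+\log(1/\alpha')\le n\lambda^2$.

\emph{Means.} By (G), Fubini's theorem and Markov's inequality, with probability at least $1-\alpha'$,
\[
\int e^{-\lambda\sum_iX_\zeta(C_i)}\,d\mu_0(\zeta)\le e^{n\lambda^2/2}/\alpha' .
\]
On this event, (DV) gives for all admissible $\mu$
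\begin{equation}\label{eq:mean}
\frac1n\sum_iX_\mu(C_i)\ge-\tfrac32\theta^2 .
\end{equation}

\emph{Second moments.} For an independent scalar standard normal $G$, (G) gives
\[
\E e^{X_\zeta(\xi)^2/4}=\E e^{GX_\zeta(\xi)/\sqrt2}\le\E e^{G^2/4}=\sqrt2 .
\]
Let $W=X_\zeta(\xi)X_{\zeta'}(\xi)$. From $2|W|\le X_\zeta(\xi)^2+X_{\zeta'}(\xi)^2$ and Cauchy--Schwarz, $\E e^{|W|/4}\le\sqrt2$. Since $\lambda\le\frac14$, expanding the exponential gives
\[
\E e^{\lambda W}\le1+\lambda\E W+16\lambda^2(\sqrt2-1)\le e^{\lambda\E W+7\lambda^2}.
\]
Set $H(\zeta,\zeta')=\lambda\sum_i\big(X_\zeta(C_i)X_{\zeta'}(C_i)-\E W\big)$. As before, with probability at least $1-\alpha'$ we have $\iint e^H\,d\mu_0\,d\mu_0\le e^{7n\lambda^2}/\alpha'$. Apply (DV) to $\mu\otimes\mu$, whose divergence from $\mu_0\otimes\mu_0$ is at most $2\kappa_0$. For all admissible $\mu$ this gives
\begin{equation}\label{eq:second}
\frac1n\sum_iX_\mu(C_i)^2\le\E X_\mu(\xi)^2+8\theta^2 .
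\end{equation}

\emph{Comparison.} Assume both events and fix an admissible $\mu$. The function $\psi_\mu$ inherits the derivative bounds. Write $\bar\psi=\psi_\mu-\E\psi_\mu(\xi)=\frac\theta2X_\mu$ and $w=\E\nabla\psi_\mu(\xi)$, so $\|w\|\le\theta/2$. By \eqref{eq:second} and (H),
\[
\frac1n\sum_i\bar\psi(C_i)^2\le\|w\|^2+\tfrac14\theta^4+2\theta^4\le\big(\|w\|+\tfrac32\theta^2\big)^2 .
\]
By Lemma~\ref{lem:rank}, $n\sum_j(q_j-\frac1n)^2\le e^{\theta^2}-1\le(\theta+\frac12\theta^3)^2$. Split $q_{\pi(i)}=\frac1n+(q_{\pi(i)}-\frac1n)$, and use \eqref{eq:mean} on the first part and Cauchy--Schwarz on the second:
\[
\sum_iq_{\pi(i)}\bar\psi(C_i)\ge-\tfrac34\theta^3-\big(\theta+\tfrac12\theta^3\big)\big(\|w\|+\tfrac32\theta^2\big)\ge-\theta\|w\|-\tfrac52\theta^3 .
\]
Finally take $v=-\theta w/\|w\|$, or $v=0$ if $w=0$. Taylor's theorem gives
\[
\E\bar\psi(\xi+v)\le-\theta\|w\|+\frac{\theta^4}{2\sqrt2}\le-\theta\|w\|+\tfrac12\theta^3 .
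\]
The last two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:param}, $\theta\le\eta/(12R^2)\le\frac1{12}$. Steps 1--5 prove (i), and Step 6 proves (ii).

\medskip\noindent\textbf{Step 1: Reduction to a Smooth Function.}
Define
\[
h(z_1,c)=\E f\Big(z_1,\ x_2+\frac\sigma R(\rho c+\xi)\Big),\qquad c\in\R^D,
\]
and let $F\in[0,1]$ be the random variable inside the expectation. Differentiating the Gaussian density gives $\nabla_ch=\rho\,\E[F\xi]$ and $\nabla_c^2h=\rho^2\,\E[F(\xi\xi^\top-I)]$. We have $\Var F\le\frac14$. For a unit vector $e$ we have $\Var\langle e,\xi\rangle=1$, and for symmetric $A$ with $\|A\|_F=1$ we have $\Var(\xi^\top A\xi)=2$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:smooth}
\|\nabla_ch\|\le\rho/2,\qquad\|\nabla_c^2h\|_F\le\rho^2/\sqrt2 .
\end{equation}
Since $\rho^2+1=R^2$, we have $\E h(z_1,\xi+v)=\E f(z_1,x_2+\frac\epsilon Rv+\sigma\xi)$. Thus
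\begin{equation}\label{eq:ph}
p_{\adv}=\min_{a}\min_{\|v\|\le R}\E_{Z_1\sim P_a,\,\xi}\,h(Z_1,\xi+v).
\end{equation}
For fixed codebooks, define
\[
M(a,\pi)=\sum_{z_1,y}P_a(z_1)\,q^\pi(y)\,h(z_1,C(y)),\qquad M=\min_{a,\pi}M(a,\pi).
\]

\medskip\noindent\textbf{Step 2: The Codebooks Create No Spurious Attack.}
For $0\le k\le K$ and fixed codebooks, let
\[
M_k=\inf\ \E\,h\Big(Z_1,\ K^{-1/2}\Big[\sum_{l\le k}C_{l,Y_l}+\sum_{l>k}G_l\Big]\Big).
\]
Here $Z_1\sim P_a$, $\Prob(Y_l=i)=q_{\pi_l(i)}$ and $G_l\sim\cN(v_l,I_D)$, all independent. The infimum is over $a$, the permutations $\pi_1,\dots,\pi_k$, and vectors $v_{k+1},\dots,v_K$ of norm at most $\theta$. Clearly $M_K=M$. Also $M_0=p_{\adv}$ by \eqref{eq:ph}, because $K^{-1/2}\sum_lv_l$ ranges over the ball of radius $\sqrt K\theta=R$.

Fix $k\ge1$ and condition on the first $k-1$ codebooks. For $\zeta=(z_1,(y_l)_{l<k},(g_l)_{l>k})$, set
\[
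\psi_\zeta(c)=h\Big(z_1,\ K^{-1/2}\Big[\sum_{l<k}C_{l,y_l}+c+\sum_{l>k}g_l\Big]\Big).
\]
This family does not depend on codebook $k$. By \eqref{eq:smooth} and $\rho/\sqrt K\le\theta$, it satisfies the derivative bounds of Lemma~\ref{lem:block}.

Let $\mu_0$ be the product law under which $z_1\sim|\cA|^{-1}\sum_aP_a$, each $y_l$ is uniform, and each $g_l$ is standard Gaussian. Any choice of $a$, $(\pi_l)_{l<k}$ and $(v_l)_{l>k}$ induces a product law $\mu$ for $\zeta$. The text contributes at most $\log|\cA|$ to its divergence, and each other factor at most $\theta^2/2$. Hence
\[
\KL(\mu\|\mu_0)\le\kappa_0:=\log|\cA|+R^2/2 .
\]
For this choice, the objective of $M_k$ is $\sum_iq_{\pi_k(i)}\psi_\mu(C_{k,i})$ and that of $M_{k-1}$ is $\E\psi_\mu(\xi+v_k)$. Our $n$ allows $\alpha'=\alpha/(4K)$ in Lemma~\ref{lem:block}. So $M_k\ge M_{k-1}-3\theta^3$ outside an event of probability $\alpha/(2K)$. Summing over $k$, with probability at least $1-\alpha/2$,
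\begin{equation}\label{eq:lower}
M\ge p_{\adv}-3K\theta^3=p_{\adv}-3R^2\theta\ge p_{\adv}-\eta/4 .
\end{equation}

\medskip\noindent\textbf{Step 3: The Codebooks Capture the Worst Attack.}
Let $(a,v)$ attain \eqref{eq:ph}, and put $h_a(c)=\E_{Z_1\sim P_a}h(Z_1,c)$. For the analysis only, append an independent standard normal coordinate to every codeword, and let $h_a$ ignore it. Append a coordinate to $v$ so that $\|v\|=R$, and set $e=v/R$.

Write $C_{k,i}=T_{k,i}e+W_{k,i}$ with $W_{k,i}\perp e$. Let $\pi_k(i)$ be the rank of $T_{k,i}$ within codebook $k$, and let $W'_{k,j}=W_{k,\pi_k^{-1}(j)}$. The ranks depend only on $T$. Hence the $W'_{k,j}$ are i.i.d.\ standard Gaussians on $e^\perp$, independent of $T$. With $C'_{k,j}=T_{k,(j)}e+W'_{k,j}$ and independent $J_k\sim q$,
\[
M(a,\pi)=\E_J\,h_a\Big(K^{-1/2}\sum_kC'_{k,J_k}\Big).
\]

Now average over the codebooks as well. The component of the argument in $e^\perp$ is then standard Gaussian and independent of the component along $e$. The latter is $K^{-1/2}\sum_kT_{k,(J_k)}$, with independent summands. Replacing each summand by an $\cN(\theta,1)$ variable makes this component $\cN(R,1)$, and makes the expectation $p_{\adv}$. So Lemma~\ref{lem:rank} and \eqref{eq:smooth} give
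\[
\E M(a,\pi)\le p_{\adv}+\frac\rho2\sqrt K\,\frac{2\theta}{\sqrt n}\le p_{\adv}+\frac{R^2}{\sqrt n}.
\]

Moving each $C'_{k,j}$ by $\Delta_{k,j}$ changes $M(a,\pi)$ by at most
\[
\frac\rho{2\sqrt K}\sum_{k,j}q_j\|\Delta_{k,j}\|\le\frac\rho2\|q\|_2\Big(\sum_{k,j}\|\Delta_{k,j}\|^2\Big)^{1/2}.
\]
Sorting is $1$-Lipschitz in the Euclidean norm. Thus $M(a,\pi)$ is a Lipschitz function of the standard Gaussian vector $(T,W')$, with constant at most $\rho e^{\theta^2/2}/(2\sqrt n)$. Use (G) and $n\ge\theta^{-4}\log(4/\alpha)\ge\theta^{-4}$. With probability at least $1-\alpha/4$,
\begin{equation}\label{eq:upper}
M\le p_{\adv}+\frac{R^2}{\sqrt n}+\frac{\rho e^{\theta^2/2}}2\sqrt{\frac{2\log(4/\alpha)}n}\le p_{\adv}+2R^2\theta^2\le p_{\adv}+\eta/4 .
\end{equation}

\medskip\noindent\textbf{Step 4: The Effect of Clipping.}
Given the codebooks, the mean of $\widehat M(a,\pi)$ is
\[
\overline M(a,\pi)=\sum_{z_1,y}\min\big\{P_a(z_1)q^\pi(y),\ \bar\Lambda Q(z_1)n^{-K}\big\}\,h(z_1,C(y)).
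\]
Let $m$ be the sum of these minima. Since $0\le h\le1$, we have $0\le M(a,\pi)-\overline M(a,\pi)\le1-m$.

The numbers $q^\pi(y)$ and $n^{-K}$ are the masses of the box $\prod_kI_{\pi_k(y_k)}$ under $\cN(\theta,1)^{\otimes K}$ and $\cN(0,1)^{\otimes K}$. These boxes partition $\R^K$. Under $\cN(0,1)^{\otimes K}$, the log-likelihood ratio of the two measures is $\cN(-R^2/2,R^2)$. The ratio is therefore distributed as $\Gamma\Gamma'$, where $\Gamma=e^{\rho G-\rho^2/2}$ and $\Gamma'=e^{G'-1/2}$ for independent standard normals $G,G'$. A minimum of integrals is at least the integral of the minimum, so
\[
m\ge\E\sum_{z_1}\min\{P_a(z_1)\Gamma\Gamma',\bar\Lambda Q(z_1)\}
\ge\Big(\E\sum_{z_1}\min\{P_a(z_1)\Gamma,\Lambda Q(z_1)\}\Big)\,\E\min\{\Gamma',3/\eta\}.
\]
The first factor is at least $1-\delta_Q(\Lambda)$ by \eqref{eq:delta}. The second is at least $1-\eta/4$, because $(t-b)_+\le t^2/(4b)$ and $\E\Gamma'^2=\exp(1)<3$. Hence, for all $a$ and $\pi$,
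\begin{equation}\label{eq:clip}
0\le M(a,\pi)-\overline M(a,\pi)\le\delta_Q(\Lambda)+\eta/4 .
\end{equation}

\medskip\noindent\textbf{Step 5: Sampling Error.}
Given the codebooks, the summands of $\widehat M(a,\pi)$ are i.i.d.\ in $[0,\bar\Lambda]$ with mean at most $1$. Their variance is thus at most $\bar\Lambda$. By (B) and a union bound, $|\widehat M(a,\pi)-\overline M(a,\pi)|\le\eta/8$ for all $(a,\pi)$, except with probability at most
\[
2|\cA|(n!)^K\exp\Big(-\frac{N\eta^3}{576\Lambda}\Big)\le\frac\alpha4 .
\]
Combine this with \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:clip}. With probability at least $1-\alpha$,
\[
p_{\adv}-\delta_Q(\Lambda)-\tfrac58\eta\le\min_{a,\pi}\widehat M(a,\pi)\le p_{\adv}+\tfrac38\eta .
\]
Subtracting $3\eta/8$ proves (i).

\medskip\noindent\textbf{Step 6: The Lower Bound.}
Rescale so that $x_2=0$ and $\sigma=1$, and pad the procedure to exactly $N\ge1$ queries. Run it on $f\equiv1$, and let $Q$ be the law of the text part of a uniformly chosen query. Let $a$ attain the maximum in $\delta_Q(t)$. For $u\in\{\pm\rho/\sqrt D\}^D$, define
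\[
\gamma_u(z_2)=e^{\langle u,z_2\rangle-\rho^2/2},\qquad
\bar\gamma=\avg_u\gamma_u,\qquad
B_u=\{z:P_a(z_1)\gamma_u(z_2)>tQ(z_1)\bar\gamma(z_2)\}.
\]

\emph{Some $B_u$ is rarely queried.} If $Q(z_1)>0$, Markov's inequality gives $\avg_u\mathbf 1_{B_u}(z)\le P_a(z_1)/(tQ(z_1))$. Almost surely every query has $Q(z_1)>0$. So the expected number of queries in $B_u$, averaged over $u$, is at most
\[
N\sum_{z_1:\,Q(z_1)>0}Q(z_1)\frac{P_a(z_1)}{tQ(z_1)}\le\frac Nt .
\]
Fix $u$ for which the run queries $B_u$ with probability at most $N/t$.

\emph{This set is heavy under attack.} Let $\nu=P_a\otimes\cN(u,I_D)$. Outside $B_u$ we have $tQ/(P_a\gamma_u)\ge1/\bar\gamma$, $\nu$-almost surely. Therefore
\[
\delta^\star(t)\le\delta_Q(t)=\E_\nu\Big(1-\frac{tQ}{P_a\gamma_u}\Big)_+\le\nu(B_u)+\E_\nu\Big(1-\frac1{\bar\gamma}\Big)_+ .
\]
The last term does not depend on $u$, since $\bar\gamma$ is invariant under sign changes of coordinates. Averaging over $u$ shows that it equals $\E(\bar\gamma(\xi)-1)_+=\frac12\E|\bar\gamma(\xi)-1|$. This is at most $\iota_D$, because $\E\bar\gamma(\xi)=1$ and
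\[
\E\bar\gamma(\xi)^2=\avg_{u,u'}e^{\langle u,u'\rangle}=\cosh(\rho^2/D)^D\le e^{\rho^4/(2D)}.
\]

Hence the binary classifier $f'=1-\mathbf 1_{B_u}$ has $p_{\adv}\le1-\delta^\star(t)+\iota_D$. With shared randomness, the runs on $f$ and $f'$ agree unless the first one queries $B_u$. Soundness on $f'$ proves (ii).

Finally, the lower bound in \eqref{eq:sandwich} follows from (ii) with $t=3N$, since $\alpha+\frac13<1-\alpha$. The upper bound follows from (i) with $\Lambda=N/\Pi$, taking the infimum over $Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iid}}
\label{app:iid}

For $e\in\{\pm D^{-1/2}\}^D$, let $f_e(z)=\mathbf 1\{\langle e,z_2-x_2\rangle\ge0\}$. Each $f_e$ has $p_{\adv}=\Phi(-\rho)$. Its $j$th answer is $b_j=\mathbf 1\{\langle e,U_j\rangle\ge0\}$, whatever radius and text are chosen. The output of the procedure is a function of $(U_j,b_j)_{j\le N}$ and independent internal randomness.

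Let $\Prob_1$ be the law of these pairs when $e$ is uniform. Let $\Prob_0$ be their law when the answers are independent fair coins. Two halfspaces agree on a uniform direction with probability $\frac12(1+c(\langle e,e'\rangle))$, where $c(t)=\frac2\pi\arcsin t$. The function $c$ is odd with $|c(t)|\le|t|$, and $\langle e,e'\rangle$ is symmetrically distributed. Thus
\[
1+\chi^2(\Prob_1\|\Prob_0)=\avg_{e,e'}\big(1+c(\langle e,e'\rangle)\big)^N\le\avg_{e,e'}\cosh(N\langle e,e'\rangle)=\cosh(N/D)^D\le\exp\frac{N^2}{2D}.
\]
Total variation is at most $\frac12\sqrt{\chi^2}$. Soundness on the $f_e$ therefore gives
\[
\Prob_0\big(\hat p>\Phi(-\rho)\big)\le\alpha+\tfrac12\sqrt{\exp(N^2/(2D))-1}.
\]

It remains to imitate fair coins with a robust classifier. Let $(\omega_{2i})_{i\in\mathbb Z}$ be independent fair bits, and put $\omega_{2i+1}=1-\omega_{2i}$. For $w>0$ let $f_\omega(z)=\omega_{\lfloor z_{2,1}/w\rfloor}$, where $z_{2,1}$ is the first image coordinate. Let $\phi_\sigma$ be the density of $\cN(0,\sigma^2)$. Comparing the two stripes in each pair gives, for every $\omega$ and at every input,
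\[
|g-\tfrac12|\le\tfrac12\|\phi_\sigma-\phi_\sigma(\cdot+w)\|_1\le w/\sigma .
\]

Averaged over $\omega$, the answers are fresh fair coins until two queries fall in the same pair of stripes. Under $\Prob_0$ the first image coordinates of the queries are almost surely distinct, since $D\ge2$ and $r_j>0$. So the collision probability tends to $0$ with $w$. Choose $w\le\eta\sigma$ that makes it at most $\eta$. The claimed bound then holds on average over $\omega$, and hence for some $\omega$. \qed

\subsection{Proofs for the Text Kernels}
\label{app:kernels}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
Let $\nu_a=P_a\otimes\cN(\rho,1)$, and let $\gamma_a$ be its density with respect to $P_{x_1}\otimes\cN(0,1)$. Suppose $a$ changes $j\le d$ tokens. Under $\nu_a$, $\log\gamma_a$ is a sum of independent terms: one $\cN(\rho^2/2,\rho^2)$ variable, and $j$ variables in $[-\ell,\ell]$ of mean $\kappa>0$. By Hoeffding's lemma it is sub-Gaussian about its mean $\rho^2/2+j\kappa\le\mathcal E$, with variance proxy $s^2$.

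\emph{Upper bound.} Take $Q=P_{x_1}$ and $\log\Lambda=\mathcal E+s\sqrt{2\log(2/\eta)}$. Then $\delta_Q(\Lambda)\le\max_a\nu_a(\gamma_a>\Lambda)\le\eta/2$. Apply Theorem~\ref{thm:main}(i) with accuracy $\eta/2$.

\emph{Lower bound.} Choose $d$ disjoint groups of $m=\lceil d/\beta\rceil$ positions. Draw $a$ by changing one uniform position in each group to a uniform different token, independently across groups. Let $\bar\gamma_1=\avg_aP_a/P_{x_1}$; for $d=0$ this is $1$.

At a single position, the likelihood ratio averaged over the new token has clean mean $1$ and is at most $1/\beta$. Its variance is therefore at most $1/\beta$. The function $\bar\gamma_1$ is a product of $d$ independent averages, each of $m$ independent such ratios. Hence
\[
\avg_a\E_{P_a}\bar\gamma_1=\E_{P_{x_1}}\bar\gamma_1^2\le\Big(1+\frac1{\beta m}\Big)^d\le\mathrm e .
\]
Put $t=\exp(\mathcal E-2s)$ and $B_a=\{\gamma_a\ge t,\ \bar\gamma_1\le8\mathrm e\}$. The sub-Gaussian bound with $j=d$ and Markov's inequality give $\avg_a\nu_a(B_a)\ge1-\mathrm e^{-2}-\frac18$.

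Next, $\mathbf 1_{B_a}\le t^{-1}\gamma_a\mathbf 1\{\bar\gamma_1\le8\mathrm e\}$, and the Gaussian factor of $\gamma_a$ has mean $1$ under $\cN(0,1)$. So $\avg_a(Q\otimes\cN(0,1))(B_a)\le8\mathrm e/t$ for every $Q$. Restricting the sum and integral in \eqref{eq:delta} to $B_a$ and averaging over $a$, we get for $\Lambda\le t/100$
\[
\delta^\star(\Lambda)\ge1-\mathrm e^{-2}-\tfrac18-\tfrac{8\mathrm e}{100}>\tfrac12 .
\]
On the other hand, $D\ge4\rho^4$ gives $\iota_D<\frac14$, so \eqref{eq:sandwich} implies $\delta^\star(3N^\star)\le\eta+\iota_D<\frac12$. Hence $3N^\star>t/100$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mask}]
Suppose $a$ agrees with $x_1$ outside a set $S$ of $d$ positions. With probability $c^d$ the kernel overwrites all of $S$, and its output then has law $P_S$. So $P_a\ge c^dP_S$. Every $a\in\cA$ admits such an $S$, which gives $p_{\adv}\ge c^dm_d$.

Taking $a=x_1$ shows that $P_S\le c^{-d}Q$ for $Q=P_{x_1}$ and every $S$. Let $\Lambda=c^{-d}e^{\rho^2/2+\rho\sqrt{2\log(1/\eta)}}$. The Gaussian tail bound gives $\delta_Q(\Lambda)\le\eta$ for the family $(P_S)$. Apply Theorem~\ref{thm:main}(i) to this family and multiply its output by $c^d$.
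\end{proof}

\end{document}
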